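\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\act}[1]{\langle #1\rangle}

\title{A Lower Bound on the Last-Iterate Duality Gap of the\\ Block Conditional Gradient Method with Random Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beck, Pauwels and Sabach proved that the smallest duality gap among the first $k$ iterates of the cyclic block conditional gradient method is $O(1/k)$, with a constant polynomial in the number $N$ of blocks. They applied this to dual coordinate ascent with random permutations. We show that the estimate does not extend to the last iterate. Our setting is that of their application: scalar blocks, a convex quadratic smooth part and exact line search, scaled to unit coordinate curvatures and unit diameter. For every large $k$ we construct a box-constrained problem with $O(\log k)$ variables on which, with probability tending to one, the gap after $k$ randomly permuted passes is at least $k^{-1+\theta}$, where $\theta=10^{-9}$. Sampling with replacement has expected gap $O(N/k)$ on the same problem, so permuting can worsen the exponent of the rate. Conversely, in this setting the expected last-iterate gap under random permutations is always $O(N^3k^{-11/20})$. For fixed $N$ it is $O(1/k)$, with a best constant that grows at least exponentially in $N$.
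\end{abstract}

\section{Introduction}
Many large convex problems are solved by updating one block of variables at a time. An implementation has to decide in which order the blocks are visited. The usual choices are to
\begin{itemize}
\item repeat one fixed order;
\item draw each block independently and uniformly;
\item draw a new random permutation for each pass through the blocks.
\end{itemize}
The third choice is popular in practice, and is generally expected to be at least as good as the second. We show that this expectation fails, in the worst case, for the duality gap at the point where the method stops.

Independent sampling was analyzed in \cite{N12,LX15} for coordinate gradient methods, in \cite{LJSP13} for the Random Block Conditional Gradient (RBCG) method, and in \cite{SZ13} for Stochastic Dual Coordinate Ascent (SDCA). For Lipschitz losses, the gap estimates of \cite{LJSP13,SZ13} are of order $1/k$ and concern an averaged, selected or randomly drawn iterate. Beck, Pauwels and Sabach \cite{BPS15} studied the Cyclic Block Conditional Gradient (CBCG) method, which visits every block once per iteration in an arbitrary order. Writing $S$ for the duality gap, their Theorem 4.13 gives
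\begin{equation}\label{BPS}
\min_{0\le t\le k}S(x^t)=O(1/k),
\end{equation}
with a constant polynomial in the number $N$ of blocks. In their Section 5 they deduce this estimate for SDCA with random permutations, which is the permuted method CBCG-P with scalar blocks, a quadratic smooth part and exact line search. They also note that their analysis cannot tell one ordering from another.

Later studies of permuted coordinate descent \cite{LW19,SLY20,KLY25,Tight26} concern mainly strongly convex problems, where permutations avoid the known worst case of the fixed order \cite{SY21} and can beat independent sampling. For stochastic gradient methods, De Sa \cite{DS20} gave examples in which sampling without replacement is slower. Last-iterate residual bounds for linear systems under independent sampling appear in \cite{DD26}. We know of no earlier result that decides whether the minimum in \eqref{BPS} is needed under random permutations.

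This paper answers that question in the SDCA setting just described. Let $D$ be the diameter of the feasible box when every coordinate has unit curvature.
\begin{itemize}
\item Our main result, Theorem \ref{T:Lower}, gives for each large $k$ a box-constrained convex quadratic with $N=O(\log k)$ on which CBCG-P has $S(x^k)\ge D^2k^{-1+\theta}$ with high probability, where $\theta=10^{-9}$. Averaging the last $k^{0.97}$ iterates, or taking the best of them, does not help.
\item On every problem in this setting, CBCG-P satisfies $\E S(x^k)\le5N^3D^2k^{-11/20}$ (Theorem \ref{T:Upper}). Thus the best exponent attainable with a constant polynomial in $N$ lies strictly between $1/2$ and $1$.
\item For fixed $N$ the minimum in \eqref{BPS} can be dropped, for all orders (Theorem \ref{T:Fixed}). The constant must then be at least exponential in $N$ (Corollary \ref{C:Summary}).
\end{itemize}
For comparison, the last iterate of RBCG has expected gap $O(ND^2/k)$ whenever the initial objective error is at most $D^2$, as it is in our example (Proposition \ref{P:RBCG}). The constants in the example are enormous. It rules out a convergence theorem, and makes no prediction about problems of practical size.

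Section \ref{Sec:Model} presents the model and the algorithm, and Section \ref{Sec:Measure} collects basic facts about the gap. The lower bound is proved in Section \ref{Sec:Lower} and the upper bounds in Section \ref{Sec:Upper}. Section \ref{Sec:Disc} compares the sampling rules and lists open questions.

\medskip
{\bf Conventions.} Vector norms are Euclidean unless marked otherwise, and matrix norms are spectral. Iteration $t$ is the pass that leads from $x^t$ to $x^{t+1}$. Expectation conditional on the history up to $x^t$ is written $\E_t$. We put $\delta_t=\norm{x^t-x^{t-1}}$ for $t\ge1$.

\section{The Optimization Model and Algorithm}\label{Sec:Model}
\subsection{Problem Formulation and Assumptions}
We study the problem
\begin{equation}\label{model}
\min_{x\in\real^N}\Big\{H(x)\equiv f(x)+g(x)\Big\},\qquad f(x)=\frac12\norm{Ax}^2,\quad g(x)=\sum_{i=1}^Ng_i(x_i).
\end{equation}
\begin{assumption}
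Each $g_i$ is a proper closed convex function whose domain is a compact interval $X_i$ of length $D_i\ge0$, on which it is Lipschitz. Each column $A_i$ of $A$ is nonzero.
\end{assumption}
Let $X=X_1\times\cdots\times X_N$, let $H^*$ be the optimal value, and set
\[
D^2=\sum_{i=1}^N\norm{A_i}^2D_i^2 .
\]
If every $g_i$ is affine on $X_i$, then \eqref{model} is a convex quadratic program over a box.

Rescaling the coordinates changes neither $D$, nor the duality gap, nor the methods below. \emph{In all general statements we therefore assume that $\norm{A_i}=1$}, so that $D$ is the diameter of $X$.

\subsection{The Method with Random Permutations}
\begin{center}
\fbox{\parbox{14cm}{{\bf CBCG-P with exact line search}\\
{\bf Initialization.} $x^0\in X$.\\
{\bf General Step.} Set $x=x^t$ and draw a uniform permutation of $\{1,\ldots,N\}$, independently of the past. For each $i$, in that order,
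\begin{itemize}
\item[(i)] find a minimizer $p_i$ of $p\mapsto\nabla_if(x)\,p+g_i(p)$;
\item[(ii)] move $x_i$ to the point between $x_i$ and $p_i$ that minimizes $H$.
\end{itemize}
The resulting vector is $x^{t+1}$.}}
\end{center}
As a function of the new value $p$ of coordinate $i$, the objective is the function in (i) plus $\frac12(p-x_i)^2$, up to a constant. Its minimizer lies between $x_i$ and $p_i$. Each update is therefore an exact coordinate minimization. When $g_i$ is affine on $X_i$, it also coincides with the adaptive step of \cite{BPS15} with $\beta_i=1$. The method RBCG performs the same updates with independent uniform indices.

\section{The Optimality Measure}\label{Sec:Measure}
The optimality measure of \cite{BPS15} is
\[
S(x)=\max_{p\in X}\big\{\act{\nabla f(x),x-p}+g(x)-g(p)\big\}.
\]
Problem \eqref{model} is dual to the minimization of the regularized risk $P(w)=\frac12\norm w^2+\sum_ig_i^*(-\act{A_i,w})$, whose optimal value is $P^*=-H^*$. One has
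\begin{equation}\label{gap}
S(x)=\big(P(Ax)-P^*\big)+\big(H(x)-H^*\big).
\end{equation}

\begin{lemma}\label{L:Basic}
The following statements hold for every sequence of permutations.
\begin{itemize}
\item[(a)] For $t\ge1$, $H(x^{t-1})-H(x^t)\ge\delta_t^2/2$.
\item[(b)] For $t\ge1$, there is $q^t\in\partial H(x^t)$ with $\norm{q^t}\le N\delta_t$.
\item[(c)] If $t\ge0$ and $q\in\partial H(x^t)$, then $S(x^t)\le D\norm q$, and $\sum_{r=t+1}^{t+s}\delta_r^2\le4s\norm q^2$ for all $s\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) holds because $H$ is $1$-strongly convex in each coordinate. Just after coordinate $i$ is updated, $-\act{A_i,Ax}\in\partial g_i(x_i^t)$. During the rest of the pass $Ax$ moves by at most $\sqrt N\delta_t$. Hence $\partial H(x^t)$ contains a vector with entries bounded by $\sqrt N\delta_t$, which gives (b).

For (c), the inclusion $q-\nabla f(x^t)\in\partial g(x^t)$ gives $S(x^t)\le\max_{p\in X}\act{q,x^t-p}\le D\norm q$. If $\Sigma$ denotes the sum in the statement, then
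$\Sigma/2\le H(x^t)-H(x^{t+s})\le\norm q\sqrt{s\Sigma}$.
\end{proof}

The next statement is a version of \cite[Theorem 4.13]{BPS15} in our normalization.
\begin{corollary}\label{C:Best}
For every sequence of permutations and every $k\ge1$,
\[
H(x^k)-H^*\le\frac{4N^2D^2}{k},\qquad\min_{1\le t\le k}\delta_t\le\frac{7ND}{k},\qquad\min_{1\le t\le k}S(x^t)\le\frac{7N^2D^2}{k}.
\]
\end{corollary}
\begin{proof}
Put $h_t=H(x^t)-H^*$ and $\gamma=2N^2D^2$. For $t\ge1$ we have $h_t\le S(x^t)\le ND\delta_t$. Thus $h_t\le\gamma$ and $h_t^2\le\gamma(h_{t-1}-h_t)$. As long as $h_t>0$, this gives $1/h_t-1/h_{t-1}\ge1/(\gamma+h_t)\ge1/(2\gamma)$, and the first bound follows. For $k\ge2$, the last $\lfloor k/2\rfloor\ge k/3$ values of $\delta_t^2$ sum to at most $2h_{\lceil k/2\rceil}\le16N^2D^2/k$. This proves the other two bounds, which for $k=1$ follow from $\delta_1\le D$.
\end{proof}

\section{The Lower Bound}\label{Sec:Lower}
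The construction rests on the following effect. Suppose that two coordinates $u,v$ are tied by the term $\frac12(u-v+z)^2$, and that the objective has slope $b$ along the direction in which they move together. If $z$ is held at a bound, a permuted pass moves $(u+v)/2$ by $-\frac34b$ on average. If $z$ is free and has curvature $2$, the average is $-\frac{17}{24}b$. A bound constraint on $z$ can thus switch the effective stepsize of other variables. Under independent sampling, the expected motion per update is $-b/(2N)$ in both cases.

Section \ref{SSec:Switch} shows that switching between these two stepsizes can make the gradient of a convex quadratic grow exponentially in the dimension. Section \ref{SSec:QP} builds a problem on which CBCG-P carries out the required switches by itself.

Throughout this section $k$ exceeds a sufficiently large absolute constant, and
\[
L=4^{11},\qquad m=\Big\lfloor\frac{\log_2k}{40L}\Big\rfloor,\qquad J=mL .
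\]
For $j=1,\ldots,J$ we set
\[
\tau_j=2^{\lfloor\log_2k\rfloor-j},\qquad t_j=k-2\tau_j,\qquad I_j=[t_j,t_j+\tau_j).
\]
The \emph{phases} $I_1,\ldots,I_J$ are consecutive subintervals of $[0,k]$ with integer endpoints. Note that $2^J\le k^{1/40}$ and $\tau_J\ge2^{-J-1}k\ge k^{0.97}$.

\subsection{Analysis of a Switched Gradient Recursion}\label{SSec:Switch}
A \emph{cell} is a triple $e=(\nu,e_1,e_2)$ of integers with $0\le\nu\le m+1$, $1\le e_1\le2L$ and $1\le e_2\le L$. We call $\nu$ its \emph{layer}. In this subsection, vectors are indexed by cells.

Let $W$ be a Hadamard matrix of order $L$, and let $\sigma_1,\ldots,\sigma_L\in\{\pm1\}^{2L}$ be the columns of $\binom{W}{-W}$. Then
\begin{equation}\label{signs}
\sum_a\sigma_l(a)=0,\qquad\sum_a\sigma_l(a)\sigma_{l'}(a)=2L\,\mathbf 1_{l=l'},\qquad\sum_a\sigma_l(a)\sigma_{l'}(a)\sigma_{l''}(a)=0 .
\end{equation}
Define vectors supported on layer $\nu$ by
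\[
\rho_{\nu,l}(e)=\frac{\sigma_l(e_1)}{\sqrt2\,L},\qquad\chi_{\nu,l}(e)=\frac{\mathbf 1_{e_2=l}}{\sqrt{2L}},\qquad 1\le l\le L.
\]
Together they form an orthonormal family. Hence so do the vectors
\[
d_{\nu,l}=(\rho_{\nu,l}-\chi_{\nu+1,l})/\sqrt2,\qquad0\le\nu\le m,\quad1\le l\le L.
\]
For $\nu\ge1$ we identify the pair $(\nu,l)$ with the phase number $j=(\nu-1)L+l$. Let $E_j$ be the set of cells in layer $\nu$ with $\sigma_l(e_1)=-1$, and let $\Pi_j$ be the coordinate projection onto $E_j$. Define the diagonal matrices
\[
M(t)=\begin{cases}\frac34I-\frac1{24}\Pi_j&\text{if }t\in I_j,\\[2pt] \frac34I&\text{if $t$ lies in no phase},\end{cases}
\]
whose diagonal entries are $\frac34$ or $\frac{17}{24}$. Finally, put
\[
K=\sum_{j=1}^J\frac{d_jd_j^T}{2\tau_j},\qquad b^0=\frac1{\sqrt L}\sum_{l=1}^Ld_{0,l},\qquad d_*=\frac1{\sqrt L}\sum_{l=1}^Ld_{m,l}.
\]
Then $K\succeq0$, $\norm K\le2^J/k$ and $\norm{b^0}=\norm{d_*}=1$. If we minimize $\frac12\act{y,Ky}+\act{b^0,y}$ from the origin by gradient steps scaled by $M(t)$, the gradients obey
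\begin{equation}\label{ideal}
\bar b^{t+1}=(I-KM(t))\,\bar b^t,\qquad\bar b^0=b^0 .
\end{equation}

\begin{lemma}[Growth of the gradient]\label{L:Growth}
For $k-\tau_J\le t\le k$ we have $\act{d_*,\bar b^t}\ge2^m$.
\end{lemma}
\begin{proof}
Fix $j=(\nu,l)$. The map $\Pi_j$ multiplies by $(1-\sigma_l(e_1))/2$ on layer $\nu$ and vanishes elsewhere. By \eqref{signs},
\[
\act{\rho_{\nu,l'},\Pi_j\rho_{\nu,l''}}=\act{\chi_{\nu,l'},\Pi_j\chi_{\nu,l''}}=0\quad(l'\ne l''),\qquad
\act{\rho_{\nu,l'},\Pi_j\chi_{\nu,l''}}=-\frac{\mathbf 1_{l'=l}}{2\sqrt L}\quad(\text{all }l',l'').
\]
Consider the matrix of inner products $\act{d,M(t)d'}$, where $d,d'$ range over the orthonormal family above. Its diagonal entries are at most $3/4$. It is diagonal when $t$ lies in no phase. For $t\in I_j$, its only nonzero off-diagonal entries are
\[
\act{d_j,M(t)d_{\nu-1,l'}}=-\frac1{96\sqrt L},\qquad l'=1,\ldots,L,
\]
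and the symmetric ones.

The vector $\bar b^t$ stays in the span of this family. Let $\xi^t_{\nu,l}$ be its coefficients. Then $\xi^t_{0,l}=L^{-1/2}$ for all $t$. Since the off-diagonal entries are nonpositive, induction on $t$ shows that all coefficients are nonnegative and that, for $j=(\nu,l)$ with $\nu\ge1$,
\begin{equation}\label{coop}
\xi_j^{t+1}\ge\Big(1-\frac3{8\tau_j}\Big)\xi_j^t+\frac{\mathbf 1_{t\in I_j}}{192\,\tau_j\sqrt L}\sum_{l'=1}^L\xi^t_{\nu-1,l'}.
\end{equation}

We prove by induction on $\nu$ that $\xi_j^t\ge2^\nu L^{-1/2}$ from the end of phase $j$ until time $k$, that is, for $k-\tau_j\le t\le k$. For $t\in I_j$ we have $\xi^t_{\nu-1,l'}\ge2^{\nu-1}L^{-1/2}$. This is clear for $\nu=1$, and for $\nu>1$ it holds because all phases of layer $\nu-1$ have ended. Hence the last terms of \eqref{coop}, summed over the $\tau_j$ iterations of $I_j$, amount to at least $2^{\nu-1}/192$. Up to time $k$, each of them is multiplied by at least $(1-3/(8\tau_j))^{2\tau_j}\ge1/4$. Since $\sqrt L=2048$, we obtain
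\[
\xi_j^t\ge\frac{2^{\nu-1}}{768}\ge\frac{2^\nu}{\sqrt L}.
\]
Summing over $l$ with $\nu=m$ proves the lemma.
\end{proof}

\begin{lemma}[Stability]\label{L:Stable}
Suppose that $b^t=b^0+Ky^t$ and $\norm{y^t+\sum_{s<t}M(s)b^s}\le\varepsilon$ for $0\le t\le k$. Then $\norm{b^t-\bar b^t}\le2^{3J+1}\varepsilon/k$ for $0\le t\le k$.
\end{lemma}
\begin{proof}
For $M=M(t)$ we have $0\preceq M^{1/2}KM^{1/2}\preceq I$, so $I-KM$ is nonexpansive in the norm $\norm{M^{1/2}\cdot}$. The matrix $M(t)$ is constant on each of at most $J+2$ intervals. Every product of consecutive matrices $I-KM(t)$ therefore has norm at most $(18/17)^{(J+2)/2}\le2^J$.

Put $r^t=y^t+\sum_{s<t}M(s)b^s$ and $\tilde b^t=b^t-Kr^t$. Then $\tilde b^0=b^0$ and
\[
\tilde b^{t+1}=(I-KM(t))\tilde b^t-KM(t)Kr^t .
\]
Comparison with \eqref{ideal} gives $\norm{b^t-\bar b^t}\le\norm K\varepsilon+2^Jk\norm K^2\varepsilon$. Now use $\norm K\le2^J/k$.
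\end{proof}

\subsection{Analysis of the Box-Constrained Problem}\label{SSec:QP}
The problem has three kinds of variables:
\begin{itemize}
\item a pair $u_e,v_e\in[-4k,4k]$ for each cell $e$;
\item one more pair $u_0,v_0\in[-4k,4k]$, called the \emph{clock};
\item a \emph{gate} $z_{e,j}\in[0,\eta\tau_j]$ for each phase $j$ and each cell $e\in E_j$, where $\eta=k^{-2/3}$.
\end{itemize}
Their number is $N=4L^2(m+2)+2+JL^2=O(\log k)$. We treat the clock as an extra cell $e=0$ that has no gates, and write
\[
y_e=\frac{u_e+v_e}2,\qquad w_e=u_e-v_e+\sum_{j:\,e\in E_j}z_{e,j},\qquad\zeta_j=\eta\,(y_0-t_j).
\]
With $y=(y_e)_{e\ne0}$, the objective is
\begin{equation}\label{QP}
\Phi(x)=\frac12\sum_ew_e^2+\frac12\sum_{j=1}^J\sum_{e\in E_j}(z_{e,j}-\zeta_j)^2+\frac12\act{y,Ky}+\act{b^0,y}-\frac43y_0,
\end{equation}
where the first sum includes the clock. The starting point is $x^0=0$. We shall see that $y_0^t$ stays close to $t$, so that the gate $z_{e,j}$ is free essentially during phase $j$.

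The function $\Phi$ is a convex quadratic. Up to an additive constant, its minimization over the box is an instance of \eqref{model} with each $g_i$ affine on $X_i$. Its Hessian is $Q=Q^0+Q^1$, where $Q^0$ is the Hessian of $\frac12\sum w_e^2+\frac12\sum z_{e,j}^2$. The matrix $Q^0$ couples only variables of the same cell. The entries of $Q^1$ are bounded in absolute value by $\max\{\eta/2,N\eta^2/4,\norm K/4\}\le\eta$.

We keep the coordinates of \eqref{QP}, and measure $\delta_t$ in them. The diagonal of $Q$ lies in $[1,2]$. Passing to unit columns therefore lengthens steps and shortens subgradients, each by a factor of at most $\sqrt2$. In this subsection, $a\lesssim a'$ means $a\le CN^Ca'$ for an absolute constant $C$. Such factors are $k^{o(1)}$. We also set $\delta_0=1$ and
\[
b_e^t=\partial_{u_e}\Phi(x^t)+\partial_{v_e}\Phi(x^t),\qquad\text{so that}\quad b^t\equiv(b_e^t)_{e\ne0}=b^0+Ky^t .
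\]

\begin{lemma}\label{L:Apriori}
We have $S(x^0)\le D^2/k$. For every sequence of permutations,
\begin{equation}\label{energy}
\sum_{t=1}^k\delta_t^2\le9k\qquad\text{and}\qquad\max_{t\le k}\norm{x^t}\le3k .
\end{equation}
Moreover, for $0\le t<k$, each of $\delta_{t+1}$, $\norm{b^t}$ and $|w_e^t|$ is $\lesssim\delta_t$.
\end{lemma}
\begin{proof}
At the origin every gate is at its lower bound, with partial derivative $\eta t_j\ge0$. The partial derivatives in $u_e$ and $v_e$ equal $b_e^0/2$ for $e\ne0$, and $-2/3+O(N\eta^2k)$ for the clock. Hence $\partial H(0)$ contains a vector of squared norm $\frac12+\frac89+o(1)\le\frac94$. Lemma \ref{L:Basic}(c) gives the first bound in \eqref{energy}. It also gives $S(x^0)\le\frac32D\le D^2/k$, since $D\ge8k$. The second bound in \eqref{energy} follows by the Cauchy--Schwarz inequality.

In particular, $u_e$ and $v_e$ never reach their bounds. Their partial derivatives at $x^t$ are thus entries of every element of $\partial H(x^t)$. Their sum is $b_e^t$ and their difference is $2w_e^t$. The last assertion now follows from Lemma \ref{L:Basic}(b) and (c), with the subgradient just found used for $t=0$.
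\end{proof}

The next lemma identifies the two effective stepsizes.
\begin{lemma}[Expected motion of a cell]\label{L:Drift}
Fix $t<k$, the history up to $x^t$, and a cell $e$, possibly the clock. Suppose that one of the following holds for all orders of iteration $t$:
\begin{itemize}
\item[(i)] no gate of $e$ moves;
\item[(ii)] one specified gate $z$ of $e$ lands in the interior of its interval, and the other gates of $e$ do not move.
\end{itemize}
Let $\mu=3/4$ in case (i) and $\mu=17/24$ in case (ii). Then
\[
\big|\E_t[y_e^{t+1}-y_e^t]+\mu b_e^t\big|\lesssim\eta\delta_t .
\]
\end{lemma}
\begin{proof}
Let $F=(u_e,v_e)$ in case (i) and $F=(u_e,v_e,z)$ in case (ii). The corresponding submatrix of $Q^0$ is
\[
R=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\qquad\text{or}\qquad R=\begin{pmatrix}1&-1&1\\-1&1&-1\\1&-1&2\end{pmatrix}.
\]
The relative order $\pi$ of the variables in $F$ is uniform. Let $R_\pi$ be obtained from $R$ by setting $R_{ii'}$ to zero whenever $i'$ is updated after $i$. Each variable in $F$ has zero partial derivative just after its update. With $\Delta=x^{t+1}-x^t$, this reads
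\[
\nabla_F\Phi(x^t)+R_\pi\Delta_F+\epsilon=0,\qquad\norm\epsilon_\infty\le\eta\norm\Delta_1\lesssim\eta\delta_t,
\]
where $\epsilon$ is the contribution of $Q^1$.

The diagonal entries of $R_\pi^{-1}$ are $1/R_{ii}$. For $i\ne i'$, forward substitution gives
\[
\E(R_\pi^{-1})_{ii'}=-\frac12\,\frac{R_{ii'}}{R_{ii}R_{i'i'}}+\frac16\,\frac{R_{ii''}R_{i''i'}}{R_{ii}R_{i''i''}R_{i'i'}},
\]
where $i''$ is the third index and the last term is absent in case (i). Therefore
\[
\E R_\pi^{-1}=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\qquad\text{or}\qquad
\E R_\pi^{-1}=\begin{pmatrix}1&5/12&-1/6\\5/12&1&1/6\\-1/6&1/6&1/2\end{pmatrix}.
\]
The average of the first two rows is $\frac34(1,1)$ or $\frac{17}{24}(1,1,0)$. Its product with $\nabla_F\Phi(x^t)$ is $\mu b_e^t$, as required.
\end{proof}

\begin{lemma}[Tracking]\label{L:Track}
With probability at least $1-5k^{-1/3}$,
\[
\max_{t\le k}\Big\Vert y^t+\sum_{s<t}M(s)b^s\Big\Vert\lesssim k^{11/12}.
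\]
\end{lemma}
\begin{proof}
Put $Y=(y_0,y)$ and consider the martingale $Z^t=\sum_{s<t}(Y^{s+1}-\E_sY^{s+1})$. Since $\norm{Y^{s+1}-Y^s}^2\le\delta_{s+1}^2/2$, inequality \eqref{energy} gives $\E\norm{Z^k}^2\le5k$. By Doob's inequality, the event
\[
\Omega=\Big\{\max_{t\le k}\norm{Z^t}\le k^{2/3}\Big\}
\]
has probability at least $1-5k^{-1/3}$. By \eqref{energy} we also have $\sum_{t<k}\delta_t\le4k$.

We first control the clock. On the box, $|z_{e,j}-\zeta_j|\le6\eta k$, and so $|b_0^t+4/3|\lesssim\eta^2k=k^{-1/3}$. Case (i) of Lemma \ref{L:Drift} always applies to the clock, and gives
\[
\big|\E_t[y_0^{t+1}-y_0^t]-1\big|\lesssim k^{-1/3}+\eta\delta_t.
\]
On $\Omega$ it follows that $|y_0^t-t|\lesssim k^{2/3}$ for all $t\le k$.

Next we determine the state of the gates. Call an index $t$ with $1\le t<k$ \emph{regular} if
\[
\delta_t\le k^{1/12},\qquad|y_0^t-t|\le k^{3/4},
\]
and $t$ is at distance at least $k^{5/6}$ from every endpoint of a phase. Regularity depends only on the history up to $x^t$.

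Let $t$ be regular, and take any order for iteration $t$. By Lemma \ref{L:Apriori}, every point visited during iterations $t-1$ and $t$ is at distance $\lesssim k^{1/12}$ from $x^t$. At all these points,
\[
|w_e|\lesssim k^{1/12}\qquad\text{and}\qquad|y_0-t|\le k^{5/6}/2.
\]
The optimality condition for a gate update is
\[
z_{e,j}=\operatorname{Proj}_{[0,\eta\tau_j]}(\zeta_j-w_e),
\]
with $w_e$ evaluated after the update. The preceding bounds show that $\zeta_j-w_e$ differs from $\eta(t-t_j)$ by less than $k^{1/6}$. On the other hand, $\eta(t-t_j)$ is at distance at least $\eta k^{5/6}=k^{1/6}$ from both $0$ and $\eta\tau_j$. If $t\in I_j$, the gate therefore lands in the interior. If $t\notin I_j$, iterations $t-1$ and $t$ put it at the same endpoint, so it does not move in iteration $t$.

Thus, for regular $t$, Lemma \ref{L:Drift} applies to every cell $e\ne0$ with $\mu=M(t)_{ee}$. Using Lemma \ref{L:Apriori} for the other indices, we get
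\[
\big\Vert\E_t[y^{t+1}-y^t]+M(t)b^t\big\Vert\lesssim\begin{cases}\eta\delta_t&\text{if $t$ is regular},\\ \delta_t&\text{otherwise}.\end{cases}
\]
By \eqref{energy}, at most $9k^{5/6}$ indices have $\delta_t>k^{1/12}$. On $\Omega$, the number of indices $t<k$ that are not regular is therefore at most $1+9k^{5/6}+(J+1)(2k^{5/6}+1)\lesssim k^{5/6}$. By \eqref{energy} and the Cauchy--Schwarz inequality, the sum of $\delta_t$ over these indices is $\lesssim k^{11/12}$. Summing the last display and adding $\norm{Z^t}$ bounds the quantity in the lemma by $\lesssim\eta k+k^{11/12}+k^{2/3}$.
\end{proof}

The main result follows by combining these lemmas.
\begin{theorem}[Lower bound for CBCG-P]\label{T:Lower}
Let $\theta=10^{-9}$. There are absolute constants $C_0$ and $k_0$ with the following property. For every $k\ge k_0$ there is an instance of \eqref{model} with $N\le C_0\log k$, $D>0$ and each $g_i$ affine on $X_i$, and a starting point with $S(x^0)\le D^2/k$, such that with probability at least $1-5k^{-1/3}$ the iterates of CBCG-P satisfy
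\[
S(x)\ge\frac{D^2}{k^{1-\theta}}\qquad\text{for all }x\in\operatorname{conv}\{x^t:\ k-k^{0.97}\le t\le k\}.
\]
In particular, this holds for $x=x^k$.
\end{theorem}
\begin{proof}
Take problem \eqref{QP} and work on the event of Lemma \ref{L:Track}. By Lemma \ref{L:Stable},
\[
\max_{t\le k}\norm{b^t-\bar b^t}\lesssim k^{3/40-1/12}=k^{-1/120}.
\]
For large $k$ the left side is thus at most $1$. Let $x$ be in the stated convex hull. Since $b^0+Ky$ is affine in $x$, Lemma \ref{L:Growth} gives
\[
\norm{b^0+Ky}\ge\act{d_*,b^0+Ky}\ge2^m-1\ge2^{m-1}.
\]
By \eqref{energy}, each $u_e$ and $v_e$ is at distance at least $k$ from its bounds. Hence
\[
S(x)\ge k\sum_{e\ne0}\big(|\partial_{u_e}\Phi(x)|+|\partial_{v_e}\Phi(x)|\big)\ge k\norm{b^0+Ky}\ge k\,2^{m-1}.
\]
Also $D^2\le2N(8k)^2$ and $2^m\ge\frac12k^{1/(40L)}$. Consequently
\[
\frac{kS(x)}{D^2}\ge\frac{k^{1/(40L)}}{512N}.
\]
Since $1/(40L)>5\cdot10^{-9}$ and $N=O(\log k)$, the right side exceeds $k^\theta$ for large $k$.
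\end{proof}

\begin{remark}
The large gap reflects a poor primal solution. At the points of the theorem, $H(x)-H^*\le H(x^0)-H^*\le D^2/k$. By \eqref{gap}, the predictor $w=Ax$ then satisfies $P(w)-P^*\ge(k^\theta-1)D^2/k$.
\end{remark}

\section{Convergence Analysis of the Last Iterate}\label{Sec:Upper}
Lemma \ref{L:Basic} gives, for $k\ge1$,
\begin{equation}\label{last}
S(x^k)^2\le N^2D^2\delta_k^2\le2N^2D^2\big(H(x^{k-1})-H(x^k)\big).
\end{equation}
Together with Corollary \ref{C:Best}, this yields $S(x^k)=O(N^2D^2/\sqrt k)$ for all orders. We improve this estimate in two ways.

\subsection{Analysis for Random Permutations}
The following lemma produces an approximate subgradient whose norm is bounded without any factor of $N$. Its proof uses a leave-one-out argument of the kind familiar from algorithmic stability \cite{HRS16,SKM21}.

\begin{lemma}\label{L:LOO}
Let $x^+$ be the result of one iteration of CBCG-P from $x\in X$, and let $\varphi(x)=H(x)-\E H(x^+)$. Then
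\[
H(x)-H(z)\le\sqrt{5\varphi(x)}\,\norm{x-z}+N\varphi(x)\qquad\text{for all }z\in X.
\]
\end{lemma}
\begin{proof}
Write $\Delta=x^+-x$ and $\varphi=\varphi(x)$, so that $\E\norm\Delta^2\le2\varphi$. Generate the order by updating coordinate $i$ at a time $T_i$, where the $T_i$ are independent and uniform on $[0,1]$. Coordinate $i$ still equals $x_i$ when its turn comes. Its update therefore acts on the current value $w$ of $Ax$ by the fixed map
\[
w\mapsto w+A_i\big(\operatorname{prox}_{g_i}(x_i-\act{A_i,w})-x_i\big).
\]
This map is nonexpansive, because $\norm{A_i}=1$ and $s\mapsto s+\operatorname{prox}_{g_i}(x_i-s)$ is $1$-Lipschitz.

Let $w(s)$ be the value of $w$ at time $s$, and let $w^{(i)}(s)$ be its value when coordinate $i$ is skipped. Nonexpansiveness gives
\[
\norm{w(s)-w^{(i)}(s)}\le|\Delta_i|\,\mathbf 1_{s\ge T_i}.
\]
The optimality condition of the update says that
\[
\gamma_i\equiv-\act{A_i,w^{(i)}(T_i)}-\Delta_i\in\partial g_i(x_i^+).
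\]
Put $\bar w=\E\int_0^1w(s)\,ds$ and $q=\E\gamma+A^T\bar w$. The path $w^{(i)}$ is independent of $T_i$, so $\E w^{(i)}(T_i)=\E\int_0^1w^{(i)}(s)\,ds$. Hence
\[
|q_i|\le\E\big[(2-T_i)|\Delta_i|\big]\le\big(\tfrac73\E\Delta_i^2\big)^{1/2},\qquad\text{and so}\quad\norm q^2\le5\varphi .
\]

Summing the changes of $f$ along the pass gives $f(x^+)-f(x)=-\act{\gamma,\Delta}-\frac12\norm\Delta^2$. Insert this into $g(z)\ge g(x^+)+\act{\gamma,z-x^+}$ and take expectations:
\[
g(z)-g(x)\ge\act{\E\gamma,z-x}-\varphi+\tfrac12\E\norm\Delta^2 .
\]
Completing a square gives
\[
f(z)-f(x)\ge\act{A^T\bar w,z-x}-\tfrac12\norm{\bar w-Ax}^2,
\]
and $\norm{\bar w-Ax}^2\le N\E\norm\Delta^2$. Adding the two inequalities, we get $H(z)-H(x)\ge\act{q,z-x}-N\varphi$, which proves the lemma.
\end{proof}

\begin{theorem}[Last-iterate rate for CBCG-P]\label{T:Upper}
For every instance of \eqref{model}, every $x^0\in X$ and every $k\ge1$, CBCG-P satisfies
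\[
\E S(x^k)\le5N^3D^2k^{-11/20}.
\]
\end{theorem}
\begin{proof}
The case $k=1$ follows from \eqref{last} and $\delta_1\le D$, so let $k\ge2$. For $0\le\tau\le k$ put $G_\tau=H(x^{k-\tau})-H(x^k)$. Lemma \ref{L:Basic}(a) gives $\norm{x^{k-\tau}-x^k}^2\le2\tau G_\tau$. Lemma \ref{L:LOO} holds for all $z$ at once, so for $\tau\ge1$ we may apply it with $x=x^{k-\tau}$ and $z=x^k$. Writing $\varphi=\varphi(x^{k-\tau})$, we obtain
\[
G_\tau\le\sqrt{10\tau\varphi G_\tau}+N\varphi\le\tfrac12G_\tau+(5\tau+N)\varphi .
\]
Since $\E\varphi=\E G_\tau-\E G_{\tau-1}$, it follows that
\[
\E G_{\tau-1}\le\Big(1-\frac1{10(\tau+N)}\Big)\E G_\tau .
\]
Iterate this from $\tau=\lfloor k/2\rfloor$ down to $2$, and use Corollary \ref{C:Best}:
\[
\E G_1\le\Big(\frac{N+2}{\lfloor k/2\rfloor+N+1}\Big)^{1/10}\frac{8N^2D^2}k\le\Big(\frac{6N}k\Big)^{1/10}\frac{8N^2D^2}k .
\]
By \eqref{last}, $\E S(x^k)\le4(6N)^{1/20}N^2D^2k^{-11/20}$, which implies the claim.
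\end{proof}

\subsection{Analysis for a Fixed Number of Blocks}
The dimension in Theorem \ref{T:Lower} has to grow with $k$. We prove this by a packing argument on the sphere, in the spirit of the length estimates for self-contracted curves \cite{MP91,DDDL15}.

\begin{theorem}[Last-iterate rate for fixed $N$]\label{T:Fixed}
For every instance of \eqref{model}, every $x^0\in X$, every sequence of permutations and every $k\ge1$,
\[
S(x^k)\le(8N^2)^{(8N+1)^N+2}\,\frac{D^2}k .
\]
\end{theorem}
\begin{proof}
By \eqref{last} we may assume that $\delta_k>0$. Put $\lambda_j=(8N^2)^{-j}\delta_k$, and suppose that $\min_{1\le t\le k}\delta_t\le\lambda_n$ for some $n\ge1$. For $j=1,\ldots,n$, let $s_j<k$ be the last index $t\le k$ with $\delta_t\le\lambda_j$. Set $G_j=H(x^{s_j})-H(x^k)>0$, and write $x^{s_j}-x^k=\ell_j\omega_j$ with $\ell_j>0$ and $\norm{\omega_j}=1$. All steps after $s_j$, up to $k$, are longer than $\lambda_j$. Lemma \ref{L:Basic} therefore gives
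\begin{equation}\label{chain}
\tfrac12\lambda_j\ell_j\le G_j\le\ell_j\act{q^{s_j},\omega_j}\le N\lambda_j\ell_j .
\end{equation}
For $i<j$ we have $s_j\le s_i$, and hence $G_i\le G_j$. The subgradient inequality at $x^{s_i}$ and \eqref{chain} yield
\[
\ell_j\act{q^{s_i},\omega_j}\le G_j-G_i+\ell_i\act{q^{s_i},\omega_i}\le2NG_j\le2N^2\lambda_j\ell_j\le\tfrac14\lambda_i\ell_j .
\]
Since $\act{q^{s_i},\omega_i}\ge\lambda_i/2$ and $\norm{q^{s_i}}\le N\lambda_i$, we conclude that $\norm{\omega_i-\omega_j}\ge1/(4N)$. Comparing volumes of balls gives $n\le(8N+1)^N$. Hence
\[
\delta_k\le(8N^2)^{(8N+1)^N+1}\min_{1\le t\le k}\delta_t .
\]
The result follows from \eqref{last} and Corollary \ref{C:Best}.
\end{proof}

\section{Discussion and Future Work}\label{Sec:Disc}
\subsection{Comparison with Existing Results}
The three theorems delimit the possible last-iterate versions of \eqref{BPS}.

\begin{corollary}\label{C:Summary}
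Consider estimates for CBCG-P that hold for all instances of \eqref{model}, all starting points and all $k\ge1$.
\begin{itemize}
\item[(a)] Let $\alpha^*$ be the supremum of those $\alpha$ for which $\E S(x^k)\le CN^CD^2k^{-\alpha}$ holds with some constant $C$. Then $11/20\le\alpha^*\le1-10^{-9}$.
\item[(b)] Let $\Gamma_N$ be the least constant for which $\E S(x^k)\le\Gamma_ND^2/k$ holds with $N$ blocks. There is an absolute constant $c>0$ such that, for all large $N$,
\[
e^{cN}\le\Gamma_N\le(8N^2)^{(8N+1)^N+2}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows from Theorems \ref{T:Lower} and \ref{T:Upper}. The upper bound in (b) is Theorem \ref{T:Fixed}. For the lower bound, apply Theorem \ref{T:Lower} with $k=\lfloor e^{N/C_0}\rfloor$, and add coordinates with $X_i=\{0\}$ until there are $N$. This gives $\Gamma_N\ge k^\theta/2$.
\end{proof}

The loss is caused by the permutations. To see this we need a last-iterate bound for independent sampling. The one below serves only as a benchmark, and its dependence on $N$ is not optimized. It is proved in Appendix \ref{App}.

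\begin{proposition}\label{P:RBCG}
There is an absolute constant $C$ such that, for every instance of \eqref{model}, every starting point with $H(x^0)-H^*\le D^2$ and every $k\ge1$, the expected gap of RBCG after $kN$ updates is at most $CND^2/k$.
\end{proposition}

On problem \eqref{QP}, RBCG thus has expected gap $O(D^2\log k/k)$. After the same number of updates, the expected gap of CBCG-P is larger by a factor that is a power of $k$, and exponential in $N$. By comparison, the separation between the fixed order and independent sampling in \cite{SY21} concerns objective values and is polynomial in $N$.

There is no conflict with the linear convergence of coordinate descent on box-constrained quadratics \cite{LT92,WL14,GI26}. Those rates depend on the instance, and our instance depends on $k$. The averaged matrix $\E R_\pi^{-1}$ of Lemma \ref{L:Drift} was studied in \cite{SLY20} for unconstrained problems, and growth under switching between stable linear systems is classical \cite{L03}. The new point here is that this matrix depends on the active set, which lets bound constraints drive the switching.

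\subsection{Future Directions}
The following questions remain open.
\begin{itemize}
\item {\bf The exact exponent.} The two bounds on $\alpha^*$ are far apart, and we expect neither to be sharp.
\item {\bf The exact growth of $\Gamma_N$.} We do not know whether it is singly or doubly exponential.
\item {\bf Small examples.} The example \eqref{QP} is far too large to simulate. It would be useful to know how many variables are needed before the effect becomes visible.
\end{itemize}

\appendix
\section{Proof of Proposition \ref{P:RBCG}}\label{App}
In this appendix, $x_{(s)}$ is the point reached by RBCG after $s$ single updates, and $C$ denotes absolute constants. Let $x^+$ be obtained from $x$ by updating coordinate $i$. Strong convexity in that coordinate gives, for $z\in X$,
\[
H(x^+)+\tfrac12\norm{x^+-z}^2\le H(x)+\tfrac12\norm{x-z}^2+\nabla_if(x)(z_i-x_i)+g_i(z_i)-g_i(x_i).
\]
Averaging over $i$ yields the standard inequality (cf.\ \cite{N12,LX15})
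\begin{equation}\label{EVI}
\E\big[H(x^+)+\tfrac12\norm{x^+-z}^2\big]\le H(x)+\tfrac12\norm{x-z}^2-\frac{H(x)-H(z)}N .
\end{equation}
Taking $z$ optimal, summing, and using the monotonicity of $H$ along the iterates, we get $\E H(x_{(s)})-H^*\le3ND^2/(2s)$.

\smallskip
\emph{A comparison sequence.} For $x\in X$, let $z^0=x$ and $z^{s+1}=\operatorname{prox}_{H/N}(z^s)=z^s-p^{s+1}/N$, where $p^{s+1}\in\partial H(z^{s+1})$. For an integer $\tau\ge1$ define
\[
\kappa_\tau(x)=\frac N\tau\big(H(x)-H(z^\tau)\big).
\]
By convexity, $N(H(z^s)-H(z^{s+1}))$ is at least $\norm{p^{s+1}}^2$, and for $s\ge1$ it is at most $\act{p^s,p^{s+1}}$. Thus $\norm{p^s}$ is nonincreasing, and
\begin{equation}\label{prox}
\norm{p^s}^2\le\kappa_\tau(x),\qquad H(x)-H(z^s)\le\frac sN\kappa_\tau(x)\qquad(s\ge\tau).
\end{equation}
We also have $\norm{x-z^\tau}^2\le(\tau/N)(H(x)-H(z^\tau))$.

Now take any $z$ and $p\in\partial H(z)$, and put $B=H(x)-H(z)-\act{p,x-z}$. Then $H(x)-H(z^\tau)\le B+\norm p\,\norm{x-z^\tau}$. Young's inequality gives
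\begin{equation}\label{anchor}
\kappa_\tau(x)\le\norm p^2+2NB/\tau .
\end{equation}

\smallskip
\emph{Coupling.} Run RBCG from $x$, and set
\[
V_s=\E\big[H(x_{(s)})+\tfrac12\norm{x_{(s)}-z^s}^2\big],\qquad B_s=H(x_{(s)})-H(z^{s+1})-\act{p^{s+1},x_{(s)}-z^{s+1}}\ge0 .
\]
Apply \eqref{EVI} with $z=z^{s+1}$, and use
\[
\tfrac12\norm{x_{(s)}-z^{s+1}}^2\le\tfrac12\norm{x_{(s)}-z^s}^2+\act{p^{s+1},x_{(s)}-z^{s+1}}/N.
\]
This gives $V_{s+1}\le V_s-\E B_s/N$, with $V_0=H(x)$. For $s\ge1$, the subgradient inequality at $z^s$ gives
\[
V_s\ge H(z^s)-\tfrac12\norm{p^s}^2,\qquad V_s+\E H(x_{(s)})\ge2H(z^s)-2\norm{p^s}^2 .
\]
In view of \eqref{prox}, for $\tau\ge N$ we obtain
\begin{equation}\label{couple}
\frac1\tau\sum_{s=\tau}^{2\tau-1}\E B_s\le\frac52\kappa_\tau(x),\qquad H(x)-\E H(x_{(s)})\le\Big(\frac{2s}N+2\Big)\kappa_\tau(x)\quad(s\ge\tau).
\end{equation}

\smallskip
\emph{Iteration.} Return to the run started at $x^0$, and put $U(t,\tau)=\E\kappa_\tau(x_{(t)})$. Apply the first part of \eqref{couple} conditionally on $x_{(t)}$ and take expectations. By \eqref{prox} and \eqref{anchor}, for $\tau\ge N$ there is a deterministic $s\in[\tau,2\tau)$ such that
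\begin{equation}\label{step}
U(t+s,\tau')\le(1+5N/\tau')\,U(t,\tau)\qquad\text{for all }\tau'\ge1 .
\end{equation}
Let $k\ge6$ and $T=kN$. To each $t$ attach $\tau=\lfloor(T-t)/3\rfloor$. Start at $t=\lceil T/2\rceil$, where $\tau\ge\max\{N,T/12\}$ and hence $U(t,\tau)\le36D^2/k^2$. As long as $\tau\ge3N$, advance $t$ by \eqref{step}. Each new value $\tau'$ satisfies $N\le\tau'\le(2\tau+2)/3\le\frac89\tau$. The product of the factors $1+5N/\tau'$ is therefore bounded by an absolute constant. We stop with $\tau\ge N$, $T-t<9N$ and $U(t,\tau)\le CD^2/k^2$. The second part of \eqref{couple}, with $s=T+1-t$, now gives
\[
\E\big[H(x_{(T)})-H(x_{(T+1)})\big]\le CD^2/k^2 .
\]
For $k<6$ this bound holds because $H(x^0)-H^*\le D^2$.

Finally, let $\Psi(x)$ be the sum over $i$ of the decreases obtained by updating coordinate $i$ at $x$. We have just shown that $\E\Psi(x_{(T)})\le CND^2/k^2$. Comparison with a conditional gradient step of size $\alpha\in[0,1]$ gives $\Psi\ge\alpha S-\alpha^2D^2/2$. Hence $S\le2\Psi+D\sqrt{2\Psi}$, and the proposition follows by Jensen's inequality.\hfill$\Box$

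\end{document}
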